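# How Fast Can Data Influence Grow? A Step-Size Threshold and Matching Rates for Exact Tabular PPO

Claude

*Autonomous unpublished manuscript*

## Abstract

In online reinforcement learning (RL), deleting a sample changes the policy, and the policy changes all later data. RL-IF (Liu et al., 2026) controls this sampling effect when step sizes decay or have a bounded sum, and leaves open when the effect dominates. We determine how far such guarantees extend for KL-regularized PPO with tabular policies and exact population updates. A deletion is modeled by the logit displacement it causes, of size $\delta$. Let $\gamma$ be the discount factor and $\eta$ the step size for values normalized to $[0,1]$, with $\eta$ below a small absolute constant.

We find a threshold at $\eta\asymp1-\gamma$, located up to absolute constants. Below it, the influence on the return is $O(\delta/(1-\gamma))$ for every training length, and it can be approximated from the displacement and the final policy's value functions. Above it, the worst-case amplification over $H$ rounds is $\exp(\Theta(\eta^2H))$, up to a prefactor between a constant and $O(1/(1-\gamma))$. The lower bound uses a two-action Markov decision process with $O(\log(1/\delta))$ states. In it, a displacement of size $\delta$ changes the return by a constant, while the optimization-only estimate is at most $2\delta$.

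## 1 Introduction

Data attribution asks how a trained model would differ without one of its training samples (Koh and Liang, 2017; Hara et al., 2019). In online RL the answer involves feedback, because the learner collects its own data. Liu et al. (2026) define a multi-round counterfactual, RL-LOO, and its linearization, RL-IF. They split RL-IF into an *optimization effect*, which holds later rollouts fixed, and a *sampling effect*, which accounts for their change. Their filtering method uses only the first.

Two theorems support this framework. With harmonically decaying steps, their Theorem 3.1 bounds the relative sampling effect over $H$ rounds by $e^\alpha H^\alpha-1$, for a constant $\alpha$. With steps of order $1/H$, their Theorem B.1 bounds the linearization error uniformly in $H$. Both proofs multiply one-round bounds, which for a constant step $\eta$ gives $\exp(O(\eta H))$. Neither uses the fact that the data come from a Markov decision process (MDP).

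We ask how much that structure can add. We study the same KL-regularized objective, maximized exactly over tabular policies, with $\eta$ below a small absolute constant. Our contributions are as follows.

- **Guarantees for every training length (Section 3.2).** If $\eta\le(1-\gamma)/78$, influence and linearization error are bounded uniformly in $H$, with no step decay. Up to an explicit error, RL-IF needs no intermediate checkpoint.
- **A growth rate quadratic in the step (Section 3.3).** Amplification is at most $6e^{C\eta^2H}/(1-\gamma)$. The constant $C$ is independent of the MDP, the discount factor and the initial policy.
- **A matching lower bound (Section 4).** If $\eta\ge C(1-\gamma)$, some MDP has amplification $ce^{c\eta^2H}$. Both the threshold and the rate are therefore optimal up to constants. Amplification $ce^{\eta/(1-\gamma)}$ already occurs with all initial action probabilities above an absolute constant.

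## 2 Preliminaries

**Notation.** We consider finite MDPs with transition operator $P$, rewards $r\in[0,1]$ and discount $\gamma\in[3/4,1)$. Put $\kappa:=1-\gamma$. The letters $c,C$ denote positive absolute constants, which may change between occurrences. A function of the state is also viewed as a function of $(s,a)$, and products are pointwise. Write $\langle\pi,g\rangle(s):=\sum_a\pi(a\mid s)g(s,a)$ and

$$
\mathcal V^\pi[g](s):=\mathbb E^\pi_s\sum_{h\ge0}\gamma^hg(s_h,a_h),\qquad
\mathcal A^\pi[g]:=g+\gamma P\mathcal V^\pi[g]-\mathcal V^\pi[g].
$$

These are the value and advantage functions of the reward $g$. For every state function $v$, telescoping gives

$$
\mathcal V^\pi[\gamma Pv-v]=-v,\qquad \mathcal A^\pi[\gamma Pv-v]=0. \tag{1}
$$

If $g$ is *centered*, meaning $\langle\pi,g\rangle=0$, then $\mathcal A^\pi[g]=g$. The normalized values $V^\pi:=\mathcal V^\pi[\kappa r]$ and $Q^\pi:=\kappa r+\gamma PV^\pi$ lie in $[0,1]$, and $A^\pi:=Q^\pi-V^\pi$. A subscript $t$ refers to the policy $\pi_t$.

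**Exact KL-regularized PPO.** Starting from a policy $\pi_0$ of full support, each round sets, at every state,

$$
\pi_{t+1}=\arg\max_p\ \big\{\eta_t\langle p,Q_t\rangle-\mathrm{KL}(\pi_t\,\|\,p)\big\}. \tag{2}
$$

When rollouts reach every state, this maximizes the population version of the objective $L^{\mathrm{KL}}$ of Schulman et al. (2017) and Liu et al. (2026). The KL coefficient is $\beta_t=1/(\kappa\eta_t)$ for unnormalized advantages. We assume that $\eta_t\in(0,1/2]$ is nonincreasing.

The maximizer is interior and depends smoothly on $(\pi_t,Q_t)$. Its first-order condition is

$$
\pi_t=\pi_{t+1}(1-\eta_tB_t),\qquad B_t:=Q_t-U_t,\qquad U_t:=\langle\pi_{t+1},Q_t\rangle. \tag{3}
$$

Let $\sigma_t:=\langle\pi_{t+1},B_t^2\rangle$. Then $U_t-V_t=\eta_t\sigma_t$. Combining this with (1) gives

$$
A_t=B_t+\eta_t\sigma_t,\qquad V_{t+1}-V_t=\mathcal V^{\pi_{t+1}}[A_t]=\eta_t\mathcal V^{\pi_{t+1}}[\sigma_t]. \tag{4}
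$$

Hence $V_t\le U_t\le V_{t+1}$, the sequence $Q_t$ is nondecreasing, and $\sum_t\eta_t\sigma_t\le1$.

**The discretization defect.** With $\psi(y):=-\log(1-y)$, the update reads

$$
\log\pi_{t+1}-\log\pi_t=\psi(\eta_tB_t)=\eta_tA_t+e_t,\qquad
e_t:=\psi(\eta_tB_t)-\eta_tB_t-\eta_t^2\sigma_t. \tag{5}
$$

We call the second-order term $e_t$ the *defect*.

## 3 Bounding Data Influence in Exact PPO

### 3.1 Problem Formulation

We count rounds from the end of the round that contains the deleted sample. The deletion has then moved the logits by some $\Delta(s,a)$, which we take as given. For example, deleting a sample from the last SGD minibatch, of size $b$, gives a displacement of order $1/b$ supported on that sample's state. The *size* of $\Delta$ is

$$
\delta:=\max_{s,a,a'}|\Delta(s,a)-\Delta(s,a')|.
$$

Run (2) from $\pi_0^\varepsilon\propto\pi_0e^{\varepsilon\Delta}$. Dots denote derivatives in $\varepsilon$, taken at $0$ unless stated otherwise. The derivative $\xi_t$ of $\log\pi_t^\varepsilon$ is centered, and $\|\xi_0\|_\infty\le\delta$. With the return as target, define

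$$
\text{RL-LOO}_H:=V^{\pi_H^1}-V^{\pi_H^0},\qquad
\text{RL-IF}_H:=\dot V_H=\mathcal V^{\pi_H}[\xi_HA_H].
$$

Both are functions of the start state. Liu et al. use the opposite sign, which does not affect our bounds.

For the optimization effect, run (2) from $\pi_0^\varepsilon$ with every $Q_t$ frozen at its unperturbed value. The derivative of the true return of the resulting policy is $\text{RL-IF-opt}_H$. We count the movement of the KL anchor as optimization, since it needs no new data. The sampling effect is $\text{RL-IF}_H-\text{RL-IF-opt}_H$.

### 3.2 Influence below the Threshold

The first-order part of the sampling effect can be summed over all rounds in closed form.

> **Proposition 3.1 (Summed perturbation recursion).** For every $T$,
> $$
> \xi_T=\mathcal A^{\pi_T}\Big[\xi_0+\sum_{t<T}\dot e_t\Big],\qquad
> \Big\|\sum_{t<T}\dot e_t\Big\|_\infty\le13\eta_0\max_{t\le T}\|\xi_t\|_\infty.
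> $$

Without the defects, the identity is the derivative of the central-path property of the natural policy gradient flow (Müller and Cayci, 2024, Theorem 3.9). The inequality controls the defects with no dependence on $T$. Dropping them gives the estimator

$$
\text{RL-IF-end}_H:=\mathcal V^{\pi_H}\big[\mathcal A^{\pi_H}[\xi_0]\,A_H\big].
$$

It treats the displacement as a reward and evaluates it under the final policy.

> **Theorem 3.2 (Bounds uniform in the training length).** Suppose $\eta_0\le\kappa/78$. For every MDP, initial policy, displacement and $H$:
>
> (a) $|\text{RL-IF}_H|$ and $|\text{RL-LOO}_H|$ are at most $6\delta/\kappa$;
>
> (b) $|\text{RL-IF}_H-\text{RL-IF-end}_H|\le234\,\eta_0\delta/\kappa^2$;
>
> (c) $|\text{RL-LOO}_H-\text{RL-IF}_H|\le C\delta^2/\kappa^4$.

The theorem covers both constant and harmonic steps. In this regime, neither the factor $H^\alpha$ nor the restriction to steps of order $1/H$ is needed. The proofs are in Appendices A.2 and B.1.

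### 3.3 Growth of the Two Effects

The optimization effect stays bounded on both sides of the threshold.

> **Proposition 3.3 (Optimization effect).** If $\eta_0\le1/52$ and $\Delta$ is supported on one state, then $|\text{RL-IF-opt}_H|\le2\delta$ for every $H$.

Any larger influence must come from sampling. The next theorem limits its growth.

> **Theorem 3.4 (Quadratic growth rate).** For every constant step $\eta\le c$, and every MDP, initial policy, displacement and $H$,
> $$
> |\text{RL-IF}_H|,\ |\text{RL-LOO}_H|\ \le\ \frac{6\delta}{\kappa}\,e^{C\eta^2H}.
> $$

The operator $\mathcal A^{\pi_T}$ can enlarge a defect by a factor of order $1/\kappa$, so a direct estimate would put $\eta^2H/\kappa$ in the exponent. We remove that factor by measuring the defects along trajectories of the final policy. There, the squared advantages of the last $j$ rounds have total mass $O(j)$, however long the trajectories are. The proofs are in Appendices A.3 and B.2.

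## 4 Amplifying Data Influence with Cycles

Both the step restriction in Theorem 3.2 and the exponent in Theorem 3.4 are necessary.

> **Theorem 4.1 (Lower bound).** Let the step be constant, with $C\kappa\le\eta\le c$, and let $0<\delta\le1/2$. There are an MDP with $O(\log(1/\delta))$ states and at most two actions per state, an initial policy, a displacement of one logit by $\delta$, a state $s$, and a round $H\le C\eta^{-2}\log(1/\delta)$ such that
> $$
> |\text{RL-LOO}_H(s)|\ge\frac1{480},\qquad |\text{RL-IF-opt}_H(s)|\le2\delta.
> $$
> Every initial action probability is at least $\exp\big(-C-C(\kappa/\eta)\log(1/\delta)\big)$.

Taking $\delta=e^{-\eta/\kappa}$ keeps all initial probabilities above an absolute constant. For fixed $\eta$, the amplification is then exponential in the effective horizon $1/\kappa$.

**Mechanism.** We give the idea here and the proof in Appendix C. Consider two states, each of which can exit or move to the other. Suppose both usually exit, and their exit values differ by $d$. By (3), the two moving probabilities are multiplied by about $1/(1-\eta d)$ and $1/(1+\eta d)$. The log-probability of completing the cycle thus gains about $\eta^2d^2$ per round, whatever the sign of $d$.

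If the cycle is the better behavior and terminates with probability $k$ per move, ordinary learning raises the same log-probability by order $\eta k$ per round. One extra round of unequal exits therefore advances the learning of the cycle by order $\eta/k$ rounds. Discounting forces $k\ge\kappa$, so a large gain is available when $\eta\gg\kappa$. With $k$ a small multiple of $\eta$, one cycle multiplies a delay by four in $O(\eta^{-2})$ rounds. We chain such cycles.

**Worst-case amplification.** For a constant step, let $\Gamma_H$ be the supremum of $|\text{RL-IF}_t(s)|/\delta$ over MDPs with discount $\gamma$, initial policies, displacements with $\delta>0$, states, and $t\le H$.

> **Corollary 4.2 (Threshold and rate).**
>
> (a) If $\eta\le c\kappa$, then $c/\kappa\le\sup_H\Gamma_H\le6/\kappa$.
>
> (b) If $C\kappa\le\eta\le c$, then $ce^{c\eta^2H}\le\Gamma_H\le(6/\kappa)e^{C\eta^2H}$ for every $H$.
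>
> (c) In the range of (b), for every $\delta\in(0,1/2]$, some instance with displacement size $\delta$ has $|\text{RL-LOO}_H(s)-\text{RL-IF}_H(s)|\ge1$ at a round $H\le C\eta^{-2}\log(1/\delta)$.
>
> The lower bounds use displacements supported on one state.

In terms of the KL coefficient, the threshold is $\beta\asymp(1-\gamma)^{-2}$. Part (a) and Proposition 3.3 show that sampling can outweigh optimization by a factor of order $1/\kappa$ even for arbitrarily small steps. Part (c) rules out, above the threshold, any linearization guarantee that vanishes with $\delta$ uniformly over MDPs and $H$.

## 5 Related Work

**Attribution with policy-dependent data.** Hu et al. (2025) attribute within one PPO round, and Liu et al. (2026) extend attribution across rounds. The latter theorems cover SGD steps on general smooth losses, so they do not contain our results and are not contained in them. Rege (2026) shows that replay and recollection can have opposite signs in a two-round bandit, and proves an $O(\eta^2)$ gap in a stable small-step regime of that model. Gould et al. (2026) compute on-policy influence for practical optimizers, and note that the linearization can fail at very high learning rates. To our knowledge, these works give neither a threshold in the discount factor nor matching growth rates.

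**Geometry and stability of learning dynamics.** The closest precursor of Theorem 3.2 is the continuous-time central-path theorem of Müller and Cayci (2024). Identity (1) is potential-based shaping (Ng et al., 1999). Vansover-Hager et al. (2026) show that mirror descent on convex objectives can be exponentially sensitive to initialization. Cheung and Piliouras (2019, 2020) prove volume expansion for multiplicative weights in games, on a time scale inversely quadratic in the step. Our dynamics differ in having one agent whose value never decreases at any state, and in being uniformly stable below a positive step size.

Chains of MDP gadgets with controlled switching times appear in the convergence lower bound of Li et al. (2021). Lemma B.2 adapts the Bellman-function proof of the Carleson embedding theorem (Nazarov and Treil, 1996).

## 6 Conclusion and Limitations

For exact tabular KL-regularized PPO with small steps, worst-case data influence is bounded in the training length when $\eta\ll1-\gamma$. It grows exponentially at rate $\Theta(\eta^2)$ when $\eta\gg1-\gamma$.

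We do not treat minibatch noise after the deletion, function approximation, clipping, or the reverse KL penalty. The constants on the two sides of the threshold are far apart, and the lower bound requires $\gamma$ close to one. Its MDP depends on $\eta$, $\gamma$ and $\delta$, so it does not assert unbounded growth in a fixed environment.

## Appendix A: Additional Details on the Perturbation Recursion

### A.1 Variance Estimates

Define

$$
\|g\|_\pi:=\max\big\{\|g\|_\infty,\ \|\mathcal V^\pi[g^2]\|_\infty^{1/2}\big\},\qquad n_t:=\|\xi_t\|_{\pi_t},\qquad \alpha_t:=\dot A_t,
$$

$$
Z_t:=\mathcal V^{\pi_t}[A_t^2],\qquad Z_t':=\gamma PZ_t,\qquad D_t:=Q_{t+1}-Q_t+V_{t+1}-V_t.
$$

Jensen's inequality gives $Q_t^2\le\kappa+\gamma P(V_t^2)$. So (1) implies

$$
\mathcal V^\nu[Q_t^2-V_t^2]\le1\quad\text{for every policy }\nu. \tag{6}
$$

Taking $\nu=\pi_t$ gives the standard total-variance bound $Z_t\le1$. Cauchy–Schwarz and $\alpha_t=\gamma P\dot V_t-\dot V_t$ give

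$$
\dot V_t^2\le n_t^2Z_t,\qquad(\gamma P\dot V_t)^2\le n_t^2Z_t',\qquad\alpha_t^2\le2n_t^2(Z_t+Z_t'). \tag{7}
$$

Differentiating (4) and the definition of $\sigma_t$, and using $\langle\pi_{t+1},B_t\rangle=0$, gives

$$
\dot B_t=\alpha_t-\eta_t\dot\sigma_t,\qquad
\dot\sigma_t=\langle\pi_{t+1},\ \xi_{t+1}B_t^2+2B_t\alpha_t\rangle. \tag{8}
$$

**Lemma A.1.** For every $u$ and $\pi$,

$$
\|\mathcal A^\pi[u]\|_\pi\le3\max\{\|u\|_\infty,\|\mathcal V^\pi[|u|]\|_\infty\}\le3\|u\|_\infty/\kappa.
$$

*Proof.* Call the maximum $M$. Put $w=\mathcal V^\pi[u]$ and $q=u+\gamma Pw$, so that $|q-w|\le3M$. We have $\langle\pi,(q-w)^2\rangle=\langle\pi,q^2\rangle-w^2$ and $q^2\le3M|u|+\gamma P(w^2)$. By (1), $\mathcal V^\pi[(q-w)^2]\le3M^2$. ∎

**Lemma A.2.** $\eta_t(Z_t+Z_t')\le5D_t$.

*Proof.* Drop the index $t$, except on policies. Let

$$
v:=\langle\pi_t,A^2\rangle\le\langle\pi_t,B^2\rangle\le2\sigma.
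$$

Then $\langle\pi_t,Z'-Z\rangle=-v$. For $\phi(z)=z+\eta z^2$, equation (3) and $1+2\eta Z\le2$ give

$$
\begin{aligned}
\langle\pi_{t+1},\phi(Z')\rangle-\phi(Z)
&=(1+2\eta Z)\big(-v+\eta\langle\pi_{t+1},B(Z'-Z)\rangle\big)+\eta\langle\pi_{t+1},(Z'-Z)^2\rangle\\
&\ge-2v-\eta\sigma\ \ge\ -5\sigma.
\end{aligned}
$$

Since $\phi$ is convex and $\phi(0)=0$, we have $\phi(Z')\le\gamma P\phi(Z)$. Applying $\mathcal V^{\pi_{t+1}}$ and (1) yields $Z\le\phi(Z)\le5\mathcal V^{\pi_{t+1}}[\sigma]$. By (4), $\eta Z\le5(V_{t+1}-V_t)$. Applying $\gamma P$ gives $\eta Z'\le5(Q_{t+1}-Q_t)$. ∎

### A.2 Proof of Proposition 3.1

Put $\Phi_T=\sum_{t<T}\eta_tV_t$. Summing (5) gives

$$
\log\pi_T=\log\pi_0+\sum_{t<T}e_t+\kappa r\sum_{t<T}\eta_t+\gamma P\Phi_T-\Phi_T. \tag{9}
$$

Differentiate and apply $\mathcal A^{\pi_T}$. This operator fixes $\xi_T$ and annihilates $\gamma P\dot\Phi_T-\dot\Phi_T$, which proves the identity.

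For the inequality, put $m_t=\eta_tB_t=1-\pi_t/\pi_{t+1}$. Then

$$
e_t=\psi(m_t)-m_t-\langle\pi_{t+1},m_t^2\rangle,\qquad \dot m_t=(1-m_t)(\xi_{t+1}-\xi_t).
$$

Hence $\dot e_t=\mathcal L_t[\xi]$, where for any sequence $g$ we define

$$
\mathcal L_t[g]:=m_t(g_{t+1}-g_t)-2\langle\pi_t,m_t(g_{t+1}-g_t)\rangle-\langle\pi_{t+1},m_t^2g_{t+1}\rangle.
$$

We show that every sequence $g$, centered or not, satisfies

$$
\Big\|\sum_{t<T}\mathcal L_t[g]\Big\|_\infty\le13\eta_0\max_{t\le T}\|g_t\|_\infty. \tag{10}
$$

Monotonicity and $|B_t|\le1$ give

$$
|m_{t+1}-m_t|\le\eta_t-\eta_{t+1}+\eta_0(Q_{t+1}-Q_t+U_{t+1}-U_t).
$$

Therefore $|m_0|+|m_{T-1}|+\sum_{t<T-1}|m_{t+1}-m_t|\le4\eta_0$. The same bound holds for the sequence $\pi_tm_t$ in the $\ell_1$ norm over actions, because

$$
\begin{aligned}
\sum_a|\pi_{t+1}m_{t+1}-\pi_tm_t|
&\le\langle\pi_{t+1},|m_{t+1}-m_t|\rangle+\eta_t^2\sigma_t\\
&\le\eta_t-\eta_{t+1}+\eta_0(V_{t+1}-V_t+U_{t+1}-U_t).
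\end{aligned}
$$

By summation by parts, the first two terms of $\mathcal L_t$ contribute at most $4\eta_0$ and $8\eta_0$ to the factor in (10). The third contributes at most $\sum_t\eta_t^2\sigma_t\le\eta_0$. ∎

### A.3 Proof of Proposition 3.3

In the frozen run, (5) holds with $Q_t-\langle\pi_t,Q_t\rangle$ in place of $A_t$. The defect is the same function of $(\pi_t,\pi_{t+1})$. The derivative of $Q_t-\langle\pi_t,Q_t\rangle$ now does not depend on the action. So the derivative $\xi_T^{\rm opt}$ of the log-policy is the centering of $\xi_0+\sum_{t<T}\mathcal L_t[\xi^{\rm opt}]$.

The frozen and true runs coincide at $\varepsilon=0$, so (10) applies. Thus $M=\max_{t\le H}\|\xi_t^{\rm opt}\|_\infty$ satisfies $M\le\delta+26\eta_0M$, and $M\le2\delta$. Frozen updates act state by state, so $\xi_H^{\rm opt}$ is supported on the displaced state $s^*$.

Let $\tau$ be the return time to $s^*$ under $\pi_H$ after action $a$, and put $\lambda(a)=1-\mathbb E\gamma^\tau$. The normalized discounted reward before $\tau$ has expectation in $[0,\lambda(a)]$. Hence $|A_H(s^*,a)|\le\lambda(a)$. From any start, the expected discounted number of visits to $s^*$ is at most $1/\langle\pi_H,\lambda\rangle$. Therefore $|\mathcal V^{\pi_H}[\xi_H^{\rm opt}A_H]|\le2\delta$. ∎

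## Appendix B: Detailed Derivations of the Upper Bounds

### B.1 Proof of Theorem 3.2

Let $N=\max_{t\le H}n_t$. Proposition 3.1 and Lemma A.1 give $N\le(3/\kappa)(\delta+13\eta_0N)$, so $N\le6\delta/\kappa$. This holds at every $\varepsilon\in[0,1]$. Part (a) follows from (7) and integration in $\varepsilon$.

The same results give

$$
\|\xi_H-\mathcal A^{\pi_H}[\xi_0]\|_{\pi_H}\le39\eta_0N/\kappa.
$$

Cauchy–Schwarz and $Z_H\le1$ then prove (b).

For (c), fix any $\varepsilon\in[0,1]$. Put $\omega_t=\dot\xi_t$ and $\zeta_t=\xi_{t+1}-\xi_t$. Differentiating $\dot e_t=\mathcal L_t[\xi]$ gives $\ddot e_t=\mathcal L_t[\omega]+R_t$, where

$$
R_t=\dot m_t\zeta_t-2\langle\pi_t,(\xi_tm_t+\dot m_t)\zeta_t\rangle-\langle\pi_{t+1},\xi_{t+1}^2m_t^2+2m_t\dot m_t\xi_{t+1}\rangle.
$$

Since $\dot m_t=(1-m_t)\zeta_t$ and $\pi_t\le2\pi_{t+1}$,

$$
|R_t|\le C\big(\zeta_t^2+\langle\pi_{t+1},\zeta_t^2\rangle+N^2\eta_t^2\sigma_t\big).
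$$

By (7) and Lemma A.2, $\eta_t\alpha_t^2\le10N^2D_t$. We also have $\langle\pi_{t+1},D_t\rangle\le2(V_{t+1}-V_t)$ and $\eta_t\sigma_t\le V_{t+1}-V_t\le D_t$. Combining these with (8) and $|\zeta_t|\le2\eta_t|\dot B_t|$ gives $\zeta_t^2\le C\eta_tN^2D_t$, and then $|R_t|\le C\eta_tN^2D_t$. As $\sum_tD_t\le2$, it follows that $\sum_{t<H}|R_t|\le CN^2$.

Let $x_t=\langle\pi_t,\xi_t^2\rangle\le N^2$. The function $\omega_t+x_t$ is centered, and $\omega_0=-x_0$. Differentiating (9) twice therefore gives

$$
\omega_T+x_T=\mathcal A^{\pi_T}\Big[x_T-x_0+\sum_{t<T}\ddot e_t\Big].
$$

By (10) and Lemma A.1, $\Omega=\max_{t\le H}\|\omega_t\|_\infty$ satisfies $\Omega\le CN^2/\kappa+\Omega/2$. Finally, differentiating the Bellman equation twice gives

$$
\ddot V_H=\mathcal V^{\pi_H}\big[(\omega_H+\xi_H^2)A_H+2\xi_H\alpha_H\big].
$$

Since $|\alpha_H|\le2N$, we get $|\ddot V_H|\le CN^2/\kappa^2\le C\delta^2/\kappa^4$. Taylor's theorem proves (c). ∎

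### B.2 Proof of Theorem 3.4

Let the step be constant, with $\eta\le1/8$. Fix a round $T$ and a start state $s$. Write $\nu=\pi_T$ and $\mathsf E[g]=\mathcal V^\nu[g](s)$, a positive linear functional. Define

$$
h_t:=(\sqrt\nu-\sqrt{\pi_t})^2,\qquad
K_t:=\mathsf E\Big[A_t^2+\sigma_t+\sum_ah_t(Z_t+Z_t')\Big].
$$

**Lemma B.1.** For $1\le j\le T$, we have $\sum_{t=T-j}^{T-1}K_t\le Cj$.

*Proof.* Let $d_t=\nu\log(\nu/\pi_t)-\nu+\pi_t$. Then $d_t\ge h_t$, $d_T=0$, and

$$
d_t-d_{t+1}=\nu\psi(\eta B_t)-\eta\pi_{t+1}B_t.
$$

Let $f_t=Q_t+3V_t\in[0,4]$. It satisfies

$$
A_tf_t=2(Q_t^2-V_t^2)-A_t^2,\qquad \langle\pi_{t+1},B_tf_t\rangle=\sigma_t.
$$

Since $\psi(\eta B_t)\le\psi(\eta A_t)\le\eta A_t+\eta^2A_t^2$, we obtain

$$
\sum_a(d_t-d_{t+1})f_t\le\eta\big\langle\nu,\ 2(Q_t^2-V_t^2)-\tfrac12A_t^2\big\rangle-\eta\sigma_t.
$$

On the other hand, summation by parts over $T-j\le t<T$ gives

$$
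\sum_t(d_t-d_{t+1})f_t=d_{T-j}f_{T-j}+\sum_td_{t+1}(f_{t+1}-f_t)\ge\sum_th_{t+1}D_t.
$$

Applying $\mathsf E$ and (6) yields

$$
\sum_t\mathsf E\Big[\tfrac12A_t^2+\sigma_t+\eta^{-1}\sum_ah_{t+1}D_t\Big]\le2j.
$$

By (3), $h_t\le2h_{t+1}+2\eta^2\pi_{t+1}B_t^2$. The claim now follows from $Z_t+Z_t'\le\min\{2,5D_t/\eta\}$. ∎

**Lemma B.2.** $\mathsf E[\alpha_t^2+\langle\pi_{t+1},\alpha_t^2\rangle]\le Cn_t^2K_t$.

*Proof.* Drop the index $t$, and assume $n_t=1$ by homogeneity. Put

$$
Y=\dot V,\qquad X=\mathcal V^\pi[\xi^2]\in[0,1],\qquad Y'=\gamma PY,\qquad X'=\gamma PX.
$$

Then $\alpha=Y'-Y$. With $x=\langle\pi,\xi^2\rangle$ and $v=\langle\pi,A^2\rangle\le2\sigma$, the Bellman equations give

$$
\langle\pi,X'-X\rangle=-x,\qquad|\langle\pi,\alpha\rangle|=|\langle\pi,\xi A\rangle|\le\sqrt{xv}.
$$

The function $F(y,z)=y^2+y^2/(1+z)$ is nonnegative and convex for $z\ge0$, and $F(0,0)=0$. Jensen's inequality and (1) therefore give

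$$
\mathsf E[F(Y',X')-F(Y,X)]\le0. \tag{11}
$$

Put $g=Y/(1+X)$ and $\chi=\alpha-g(X'-X)$, so that $Y'=g(1+X')+\chi$. Expanding gives

$$
F(Y',X')-F(Y,X)=\Lambda+\alpha^2+\frac{\chi^2}{1+X'},
$$

where

$$
\Lambda=2(Y+g)\alpha-g^2(X'-X)=(2Y+g)\alpha+g\chi.
$$

The first expression for $\Lambda$ and $|Y|\le2|g|$ give

$$
\langle\pi,\Lambda\rangle\ge-6|g|\sqrt{xv}+g^2x\ge-9v\ge-18\sigma.
$$

The second gives $|\Lambda|\le|Y|(3|\alpha|+|\chi|)$. This is at most $C(Z+Z')$, by (7) and $|\chi|\le|\alpha|+|Y|$. Since $|\nu-\pi|\le2\sqrt{\nu h}+h$, Young's inequality yields

$$
|\langle\nu-\pi,\Lambda\rangle|\le\tfrac12\langle\nu,\alpha^2+\chi^2\rangle+C\sum_ah(Z+Z').
$$

Insert these bounds into (11) and use $1+X'\le2$. The result is $\mathsf E[\alpha^2]\le CK_t$. For the remaining term, use $\pi_{t+1}\le2\pi_t\le4\nu+4h_t$ and (7). ∎

*Completing the proof.* By (5) and (8),

$$
\dot e_t=\eta^2\frac{B_t(\alpha_t-\eta\dot\sigma_t)}{1-\eta B_t}-\eta^2\dot\sigma_t,\qquad\text{so}\qquad
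|\dot e_t|\le2\eta^2(|B_t\alpha_t|+|\dot\sigma_t|).
$$

We have $B_t^2\le2A_t^2+2\sigma_t$. So (8), Cauchy–Schwarz and Lemma B.2 give

$$
\mathsf E[|\dot e_t|]\le C\eta^2(n_t+n_{t+1})K_t.
$$

For $0<\lambda\le1$, let $M=\max_{t\le H}e^{-\lambda t}n_t$. For $T\le H$, Lemma B.1 and summation by parts give

$$
\sum_{t<T}\mathsf E[|\dot e_t|]\le C\eta^2Me^{\lambda T}\sum_{j=1}^Te^{-\lambda(j-1)}K_{T-j}\le\frac{C\eta^2}{\lambda}Me^{\lambda T}.
$$

This holds for every start state. Proposition 3.1 and the first bound of Lemma A.1 now imply, for an absolute constant $C_1$,

$$
M\le\frac{3\delta}{\kappa}+39\eta M+\frac{C_1\eta^2}{\lambda}M.
$$

Take $\lambda=4C_1\eta^2$, with $\eta$ small enough that $\lambda\le1$ and $39\eta\le1/4$. Then $M\le6\delta/\kappa$. Equation (7) bounds RL-IF, and integration in $\varepsilon$ bounds RL-LOO. ∎

## Appendix C: Detailed Derivation of the Lower Bound

### C.1 Conventions

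In C.1–C.4 we allow rewards in $[-120,120]$. Mapping these affinely to $[0,1]$ and multiplying $\eta$ by $240$ leaves the policies unchanged and divides value differences by $240$.

Set $k=\eta/64$ and assume $k\ge2\kappa$. We choose a large absolute constant $R$, and then require $\eta$ to be small in terms of $R$. In C.2 and C.3, the constants in $O(\cdot)$ do not depend on $R$.

**Wiring.** We can realize any relation

$$
Q(s,a)=c_0+\sum_{i\ge1}c_iV(s_i)
$$

whose coefficients satisfy $c_i\ge0$ for $i\ge1$, $\bar c:=\sum_{i\ge1}c_i\le\gamma$, and $|c_0|\le120(1-\bar c)$. Move to $s_i$ with probability $c_i/\gamma$, and otherwise to a new absorbing state. Give both the action and that absorbing state the reward $c_0/(1-\bar c)$. Old states will never lead to newly added components, so adding components does not change their training.

**Time and steps.** Round $t$ occurs at *time* $\eta t$. Write $\int_a^bg:=\sum_{a\le\eta t<b}\eta g_t$, and omit the limits for $[0,\infty)$. A sequence $V_t\le h$ is a *step of height $h$ at time $\theta$ with error $E$* if

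$$
\int\big|V-h\,\mathbf 1\{\eta t\ge\theta\}\big|\le E.
$$

**The defect.** From (4) and (5), at every state and action,

$$
e_t=\tfrac12\eta^2A_t^2(1+O(\eta))+O(\eta^2\sigma_t),\qquad e_t\ge-\eta^2\sigma_t,\qquad\sum_t\eta^2\sigma_t=O(\eta). \tag{12}
$$

### C.2 Switches and Clocks

A *switch* is a state with $Q_t(\text{off})=0$ and $Q_t(\text{on})=q_t\le h$, where $h\in\{1,4\}$. Let $p_t$ be the probability of "on", with $p_0\le1/2$. Put

$$
y_t=\log p_0+\sum_{t'<t}\psi(\eta q_{t'}).
$$

**Lemma C.1.** There is an absolute constant $C_0$ with the following property. If $y_{t_*}\le-C_0$ and $\int_{\eta t_*}^\infty(h-q)\le E$, then the value of the switch is a step of height $h$, with error $O(1+E)$, at time

$$
\theta=\eta t_*-\eta y_{t_*}/\psi(\eta h). \tag{13}
$$

*Proof.* By (3), $p_{t+1}-p_t=\eta q_tp_{t+1}(1-p_{t+1})$. Since $q_t$ is nondecreasing, $p_t$ is first nonincreasing and then nondecreasing. Its total variation is thus at most $2$.

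Let $\tau$ be the first round with $p_\tau>1/2$, or $\infty$ if there is none. Each action probability changes by a factor $1+O(\eta)$ per round, so the variation bound gives

$$
\int_0^{\eta\tau}|q|p+\int_{\eta\tau}^\infty|q|(1-p)=O(1). \tag{14}
$$

The increment of $\log p_t$ is $\psi(\eta q_t(1-p_{t+1}))$. Hence $\log p_t=y_t+O(1)$ for $t\le\tau$.

For $t\ge t_*$ we have $y_t=(t-\theta/\eta)\psi(\eta h)+O(E)$, which tends to infinity. So $\tau$ is finite and $y_\tau=O(1)$. As $y_t$ increases after $\tau$, a large $C_0$ forces $\tau>t_*$. Thus $\eta\tau=\theta+O(1+E)$. The claim follows from (14) and $V_t=p_tq_t$. ∎

**The warm-up state.** This state delays switches without requiring tiny initial probabilities at them. Let $X\ge R/k$ be a parameter, and put $k'=\max\{\kappa,1/X\}$. Writing $W$ for the state's value, set

$$
Q(\text{stay})=(1-k')W,\qquad Q(\text{exit})=-120.
$$

Its stay probability starts at $p_0=e^{-k'X}$. We have $W=-120(1-p)/(1-p+k'p)\le0$, and we claim that

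$$
\int|W|=X(1+O(\eta)),\qquad\int_{X/40}^\infty|W|\le1. \tag{15}
$$

The advantage of staying is $k'|W|$. So (5) and (12) give

$$
\log p_t=-k'X+(1+O(\eta))k'\int_0^{\eta t}|W|+O(\eta).
$$

As $\log p_t\le0$, the integral converges, and hence $p_t\to1$. Since $k'X\ge1$, the first claim follows.

Because $|W|$ is nonincreasing, $|W|\le60$ from time $X/50$ on. The exit advantage is then at most $-60$, so $1-p$ shrinks by a factor of at least $1+60\eta$ per round. The second claim follows from $|W|\le120X(1-p)$, since $X$ is large.

**Clocks.** Take a switch with $p_0=1/2$ and $q=h+wW$, where $w\in[0,1/2]$. Put $t_*=\lceil X/(40\eta)\rceil$. The time (13) is continuous in $w$, and by (15) it equals $wX/h+O(1+\eta X)$.

We can therefore choose $w$ to make this time equal to any prescribed $\theta_0\in[X/20,X/10]$. Then (13) gives $y_{t_*}\le-C_0$. By Lemma C.1, the value is a step of height $h$ at $\theta_0$ with error $O(1)$.

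### C.3 The Amplifier

**Lemma C.2.** Fix $E$. Let $R$ be large in terms of $E$, and let $\eta$ be small in terms of $R$. Let $X\ge150R/k$ and $\theta_0\in[X/20,X/10]$. To a state with value sequence $I$, one can attach $O(1)$ states with the following property.

Whenever $I$ is a step of height $1$ at time $\theta_0+x$ with error $E$, where $x\in[0,R]$, a designated output state has a value that is a step of height $1$ at time

$$
\theta^*-4x+O(1+E).
$$

The error of the output step is $O(1)$, independently of $E$. The new states, their initial policies, and the time $\theta^*=\theta_0+(31+O(\eta))R/k$ do not depend on the sequence $I$.

*Proof.* Add a clock of height $4$ at time $\theta_0$, with value $G$. Add two states $i=1,2$, with values $v_i$, defined by

$$
Q(i,\text{exit})=u_i,\qquad u_1=I/2,\qquad u_2=G/8,\qquad Q(i,\text{stay})=(1-k)v_{3-i}+kG/2.
$$

This wiring is allowed because $k\ge2\kappa$. The stay probabilities $p_i$ start at $e^{-2R}$. Each $v_i$ is a convex combination of $u_1$, $u_2$ and $G/2$. Hence $v_i\le2$ and $\int_0^{\theta_0}|v_i|=O(1+E)$.

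The stay advantages are

$$
a_i=k(G/2-v_{3-i})+v_{3-i}-v_i.
$$

Let $\Sigma=\log(p_1p_2)\le0$, and let $\bar e_t$ be the sum of the defects of the two stay actions. By (5),

$$
\Sigma_{t+1}-\Sigma_t=\eta k\,(G-v_1-v_2)_t+\bar e_t,\qquad\Sigma_0=-4R. \tag{16}
$$

*Step 1: the cycle is learned.* Let $\mathcal R=\int_{\theta_0}^\infty(4-v_1-v_2)$. Summing (16) and using (12) gives $\mathcal R\le5R/k$. The integrand is nonnegative and nonincreasing, so $v_i\ge7/4$ from time $\theta_0+20R/k$ on. Since $u_i\le1/2$, each exit probability then shrinks by a factor of at least $1+\eta$ per round.

Let $\theta_1=\eta t_1$ be $\theta_0+21R/k$ rounded up to a multiple of $\eta$. It follows that $\Sigma_{t_1}\ge-4k$ and $\Sigma_t\to0$. For any round $t$ with $\eta t\ge\theta_0$, summing (16) from $t$ and using the lower bound in (12) gives

$$
\int_{\eta t}^\infty(4-v_1-v_2)\le-\Sigma_t/k+O(1). \tag{17}
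$$

The constant here does not involve $E$. In particular, the integral from $\theta_1$ is $O(1)$.

*Step 2: the input shifts $\mathcal R$.* Put $\rho=k(|G/2-v_1|+|G/2-v_2|)$. The numbers $a_i$ and $v_i-u_i$ have the same sign. If $v_2-v_1>\rho$, then $a_1>0>a_2$, and so $v_2-v_1\le u_2-u_1$. Together with the symmetric case, this gives

$$
|a_i|\le2\rho+|u_1-u_2|.
$$

We have $\rho=O(k)$ and $\int_0^{\theta_0}\rho=O(k(1+E))$. Step 1 also gives $\int\rho=O(R)$. Thus $\int\rho^2\le1$ and $\int_0^{\theta_0+R}\rho\le1$.

Up to an integrated error $O(1+E)$, the gap $|u_1-u_2|$ equals $1/2$ on the window $[\theta_0,\theta_0+x)$ and vanishes elsewhere. The integral of $a_i^2$ outside the window is therefore $O(1+E)$.

The increments of $\log p_i$ are at most $2\eta|a_i|$. Inside the window, this gives

$$
\log p_i\le-2R+R+O(1+E)\le-R/2.
$$

There, $v_i=u_i+O(e^{-R/2})$, and so $|a_i|=|u_1-u_2|+O(k+e^{-R/2})$. Altogether, $\int a_i^2=x/4+O(1+E)$.

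By (12), $\sum_t\bar e_t=\eta\,(x/4+O(1+E))$. Summing (16) over all rounds and using $\eta/k=64$ yields

$$
\mathcal R=4R/k-16x+O(1+E). \tag{18}
$$

*Step 3: the cycle stays near two levels.* Let $\bar q=(v_1+v_2)/4\le1$. We claim that

$$
\int_{\theta_0}^{\theta_1}\big|\bar q-\tfrac14\big|(1-\bar q)=O(R/\sqrt k). \tag{19}
$$

Rounds with $\bar q<1/4$ contribute $O(R)$, because $(1/2-v_i)^+\le|1-I|+|4-G|$.

For the other rounds, the Bellman equations give $(v_i-1/2)^+\le p_i(v_{3-i}-1/2)^++2k$. Hence

$$
v_i\le\frac12+\frac{4k}{1-p_1p_2}.
$$

While $\Sigma\le-\sqrt k$, this gives $\bar q\le1/4+O(\sqrt k)$, and these rounds contribute $O(R/\sqrt k)$. From the first round at or after time $\theta_0$ with $\Sigma>-\sqrt k$, the remaining contribution is $O(1/\sqrt k)$ by (17). This proves (19).

*Step 4: a switch restores the step.* The output is a switch with $p_0=1/2$ and $q=\bar q+wW$. By (15) and continuity, we can choose $w\in[0,1/4]$ so that $\sum_t\psi(\eta wW_t)=-30R/k$. Using $\int_0^{\theta_0}|\bar q|=O(1+E)$ and $\int_{\theta_0}^\infty|W|\le1$, we get

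$$
y_{t_1}=-30R/k+\sum_{\theta_0\le\eta t<\theta_1}\psi(\eta\bar q_t)+O(1+E).
$$

Linear interpolation through $\bar q=1/4$ and $\bar q=1$ gives

$$
\psi(\eta\bar q)=\psi(\eta)-\eta\mu(1-\bar q)+O\big(\eta^2|\bar q-\tfrac14|(1-\bar q)\big),
$$

where $\mu=1+O(\eta)$ depends only on $\eta$. By (19), the remainders sum to $O(\eta R/\sqrt k)\le1$. By (17) and (18), $\int_{\theta_0}^{\theta_1}(1-\bar q)=R/k-4x+O(1+E)$. Therefore

$$
y_{t_1}=-(30+\mu)R/k+(\theta_1-\theta_0)\psi(\eta)/\eta+4x+O(1+E)\le-C_0.
$$

Also $\int_{\theta_1}^\infty(1-q)=O(1)$, independently of $E$. Lemma C.1 with $t_*=t_1$ completes the proof, with

$$
\theta^*=\theta_0+\frac{\eta}{\psi(\eta)}\cdot\frac{(30+\mu)R}{k}.\qquad∎
$$

### C.4 Proof of Theorem 4.1

Let $E_0$ be an absolute constant that bounds the step error in Lemma C.1 when $E\le1$, and also the output error in Lemma C.2. Fix $R$ large in terms of $E_0$. Put

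$$
N=\lfloor R/\delta\rfloor,\qquad n=\lceil\log_2N\rceil+1,\qquad X=640nR/k.
$$

**The source.** Start with the warm-up state and a clock of height $1$ at time $X/20$, which we call the source. Consider runs $i=0,\dots,N$ that differ only in the source's initial probability, $p_0=1/(1+e^{i\delta})$. Consecutive runs differ by a displacement of one logit by $\delta$. By Lemma C.1, the source in run $i$ is a step with error at most $E_0$ at time

$$
\frac X{20}+\frac{\eta}{\psi(\eta)}\log\frac{1+e^{i\delta}}2.
$$

These times lie in $[X/20,X/20+R]$. Their *spread*, meaning the maximum minus the minimum, is at least $R/2$.

**The induction.** We maintain a block $J$ of consecutive runs, a state, and a time $\theta_0$. In every run of $J$, the value of that state is a step of height $1$ with error at most $E_0$. The step times lie in $[\theta_0,\theta_0+R]$ and have spread at least $R/2$. The source provides the initial case.

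Attach the amplifier of Lemma C.2. Its output times over $J$ have spread at least $2R-O(1+E_0)\ge R$. If two consecutive runs have output times at least $R/2$ apart, stop.

Otherwise, split $J$ at a middle index, which both halves share. One half has spread at least $R/2$. Within it, choose an inclusion-minimal block with spread at least $R/2$. Consecutive times differ by less than $R/2$, so this block has spread less than $R$. Continue with this block, the output state, and the earliest output time in the block.

Each continuation reduces the number of consecutive pairs from $g$ to at most $\lceil g/2\rceil$, and a block with one pair forces a stop. So we use at most $n$ amplifiers. Each has output times in $[\theta_0,\theta_0+32R/k]$. All times therefore remain in $[X/20,X/10]$, as Lemma C.2 requires.

**Conclusion.** At the stop, two consecutive runs have unit steps at least $R/2$ apart, each with error at most $E_0$. As $R$ is large, their values differ by at least $1/2$ at some round $H$ between the two steps. This round satisfies

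$$
H\le X/(10\eta)\le C\eta^{-2}\log(1/\delta).
$$

Rescaling the rewards turns the difference into at least $1/480$. Proposition 3.3 gives the bound on RL-IF-opt.

The MDP has $O(n)=O(\log(1/\delta))$ states. Every initial probability is at least $\min\{e^{-2R},e^{-\max\{1,\kappa X\}}\}$, and $\kappa X\le C(\kappa/\eta)\log(1/\delta)$. ∎

### C.5 Proof of Corollary 4.2

We return to rewards in $[0,1]$. The upper bounds are Theorems 3.2 and 3.4.

**(a)** Take a state that can stay with reward $1$, or exit with reward $0$ to an absorbing state of reward $0$. Let the stay probability start at $p_0=1/2$, and let $\Delta=(1,-1)$, so that $\delta=2$. The value is $\kappa p/(1-\gamma p)$.

By (3), $p_t\to1$, and $1-p_t$ shrinks by a factor of at most $2$ per round. So some round $H$ has $1-p_H\in[\kappa/2,\kappa]$. With $p=p_H$,

$$
\text{RL-IF-end}_H=\frac{\kappa p(1-p)}{(1-\gamma p)^2}\Big(2+\frac{\gamma(2p-1)}{1-\gamma p}\Big)\ge\frac3{32}\cdot\frac3{16\kappa}.
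$$

For $\eta\le10^{-5}\kappa$, Theorem 3.2(b) gives $\Gamma_H\ge1/(200\kappa)$.

**(b)** Let $C$ be the constant in the round bound of Theorem 4.1, and put $\delta=e^{-\eta^2H/C}$. If $\delta\le1/2$, that theorem and the mean value theorem give $\Gamma_H\ge1/(480\delta)$. Otherwise the same bound follows from $\Gamma_0\ge1/4$, which a two-armed bandit shows.

**(c)** Apply Theorem 4.1 with size $\delta/960$. The mean value theorem gives an initial policy at which the derivative of $V_H(s)$ in one logit has magnitude at least $2/\delta$. Displacing that logit by $\delta$ gives $|\text{RL-IF}_H(s)|\ge2$, whereas $|\text{RL-LOO}_H(s)|\le1$. ∎
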